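# Local minima of skip-gram graph embeddings and the detectability limit at bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural graph embeddings such as node2vec and LINE find communities in networks so sparse that the spectral methods they are thought to imitate fail. We analyze their non-convex loss directly, in any fixed dimension, on the planted partition model with bounded average degree $d$. We use the expected negative-sampling loss, with degree-proportional negatives and the noise-contrastive offset.

For window length one and an explicit weight decay, the threshold is exactly the Kesten–Stigum threshold at every $d>1$. Above it, every local minimum is correlated with the communities. At and below it, every local minimum collapses to zero.

We then remove all regularization and allow any fixed window, with tied center and context vectors and between $\sqrt d\log^3d$ and $\exp(d^{1/10})$ negative samples. As $d\to\infty$ after the network size, all local minima have this same threshold, and above it their leading principal coordinates converge to an explicit Gaussian mixture.

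The scale $\sqrt d$ cannot be lowered in general. For window length one and dimension at least three, if the number of negatives is large but much smaller than $\sqrt d$, the unregularized tied optimum concentrates on a small set of nodes.

## 1 Introduction

Graph embeddings turn the nodes of a network into vectors. DeepWalk, LINE and node2vec [1–3] do so by training a shallow neural network to tell pairs of nodes that co-occur in random walks from pairs drawn at random. The loss is not convex, and little is known about what its minima contain.

Community detection offers a sharp test. In the sparse planted partition model, efficient algorithms beat random guessing above the Kesten–Stigum threshold [4–6]. With two communities, no algorithm does so at or below it [7].

Kojaku, Radicchi, Ahn and Fortunato [8] argued that neural embeddings attain this limit (see [9] for earlier experiments). They start from the matrix that is factorized when the dimension equals the number of nodes [10], linearize its entrywise logarithm, and arrive at the eigenvectors of the normalized Laplacian. Their argument needs large degrees. Yet in their simulations node2vec is nearly optimal at average degree five, where those eigenvectors fail, and they leave this resilience unexplained. Jaffe et al. [11] ask the related question of whether the nonlinearity of word2vec brings any benefit over its spectral approximation.

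The rigorous results that we know of concern easier regimes. Matrix-factorization surrogates are consistent when the degrees diverge [12]. Norm-constrained global minimizers of the true loss are consistent for degrees much larger than $\log n$ [13]. Gradient descent on the softmax loss succeeds for degrees polynomial in $n$ [14]. None of these results treats bounded degree or locates a sharp threshold. Thresholds that become sharp at large bounded degree are known for semidefinite programs [15], and for their low-rank versions as the rank grows [16]. Those methods prevent localization by forcing every vector to have unit length.

Here we prove threshold theorems for all local minima of the negative-sampling loss at bounded degree, with no constraint on the vectors.

- With window length one and a suitable weight decay, the threshold is exactly optimal for two communities, and equals the Kesten–Stigum threshold for any fixed number, at every average degree $d>1$ (Theorem 1).
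- Without regularization, for tied vectors, any fixed window and somewhat more than $\sqrt d$ negative samples, we determine what every local minimum encodes when $d$ is a large constant (Theorem 2). The nonlinearity discards the atypical nodes on which Laplacian eigenvectors localize.
- For window length one, that description fails when the number of negatives is large but far below $\sqrt d$ (Theorem 3).

## 2 Results

### 2.1 Planted partition model

Each of $n$ nodes receives an independent uniform label $g_i\in\{1,\dots,q\}$. Two nodes are joined with probability $d(1+(q-1)\lambda)/n$ if their labels agree and $d(1-\lambda)/n$ otherwise, where $0\le\lambda<1$. Put
$$\theta=\lambda\sqrt d .$$
The Kesten–Stigum threshold is $\theta=1$. In the notation of [8], $d=\langle k\rangle$ and $\lambda=1-\mu$, so the threshold reads $\mu^*=1-1/\sqrt{\langle k\rangle}$.

We encode $g_i$ by a vertex $s_i\in\mathbb R^{q-1}$ of a regular simplex, scaled so that $\mathbb E s_i=0$ and $\mathbb E s_is_i^\top=I$. "With high probability" always refers to $n\to\infty$ with all other parameters fixed.

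### 2.2 The embedding and its training

Let $A$ be the adjacency matrix, $d_i$ the degrees, $D=\operatorname{diag}(d_i)$, and $m$ the number of edges. Isolated nodes receive the zero vector and are otherwise ignored. With $W=D^{-1}A$ and $\pi_i=d_i/2m$, unbiased random walks with window length $T$ produce the pair $(i,j)$ with probability
$$P_{ij}=\frac1T\sum_{\tau=1}^T\pi_i(W^\tau)_{ij}.$$
The case $T=1$ corresponds to LINE.

Node $i$ has a center vector $u_i\in\mathbb R^C$ and a context vector $v_i\in\mathbb R^C$, and we write $X_{ij}=u_i\cdot v_j$. The embedding is *tied* if $v_i=u_i$ is imposed, as in the objective of [3]. With $\nu\ge1$ negative samples per pair, the expected loss is
$$\mathcal L=\sum_{i,j}P_{ij}\log\left(1+\nu e^{-X_{ij}}\right)+\nu\sum_{i,j}\pi_i\pi_j\log\left(1+e^{X_{ij}}/\nu\right).\tag{1}$$
This is the logistic loss with logit $X_{ij}-\log\nu$. The offset is that of noise-contrastive estimation [17], and it vanishes for $\nu=1$. With it, the entrywise minimizer $X_{ij}=\log(P_{ij}/\pi_i\pi_j)$ is exactly the node2vec matrix of [8].

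We call an embedding *stable* for an objective if two conditions hold.

- The gradient with respect to each $u_i$ has norm at most $\pi_i/(n(1+|u_i|))$, and likewise for each $v_i$ in the untied case.
- The Hessian is at least $-1/n$ times the diagonal matrix that gives weight $\pi_i$ to the parameters of node $i$.

Every local minimum is stable, and stable points can be found efficiently. The objectives in our theorems are analytic and coercive (for the tied loss, by the terms with $i=j$). So gradient flow converges, and for almost every initial point its limit is stable [18]. Moreover, on the sublevel set of the origin, the parameters and the first three derivatives are polynomially bounded in $n$. At a point that is not stable, a gradient step or a negative-curvature step therefore gains $1/\mathrm{poly}(n)$, and polynomially many steps suffice.

### 2.3 The exact detectability limit at every degree

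Put $p=\nu/(\nu+1)$ and consider the objective
$$\mathcal L+\frac p2\sum_i\omega_i\left(|u_i|^2+|v_i|^2\right),\qquad \omega_i=\frac{d_i+d-1}{2m\sqrt d}.\tag{2}$$
The penalty combines a weight decay per training sample with a weight decay per node. It does not depend on $\lambda$ or $q$.

**Theorem 1.** *Fix $d>1$, $\lambda\in[0,1)$, $q\ge2$, $C\ge1$ and $\nu\ge1$. Let $T=1$, and consider (2) with tied or untied vectors.*

*(i) If $\theta>1$, there is $c>0$ such that with high probability every stable embedding satisfies*
$$\max_i\left(|u_i|+|v_i|\right)\le\frac1c,\qquad\Big\|\frac1n\sum_is_i(u_i+v_i)^\top\Big\|\ge c .$$
*This remains true if an adversary adds or deletes up to $cn$ edges before training.*

*(ii) If $\theta\le1$, the supremum of $\sum_i\pi_i(|u_i|^2+|v_i|^2)$ over stable embeddings tends to zero in probability.*

In case (i), some bounded coordinate of $u+v$ has community means that differ by a constant. Cutting a random coordinate at a random level then separates two communities with a constant expected advantage.

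### 2.4 Detectability limit of node2vec without regularization

For a tied embedding, define
$$\delta=\frac1{T\sqrt d},\qquad a_i=\frac{u_i}{\sqrt\delta},\qquad S=\sum_i\pi_ia_ia_i^\top .$$
Let $\sigma_1\ge\dots\ge\sigma_C$ be the eigenvalues of $S$. Put $r=\min(C,q-1)$, and let $b_i\in\mathbb R^r$ be the coordinates of $a_i$ along the top $r$ eigenvectors of $S$.

**Theorem 2.** *Fix $q\ge2$, $C\ge1$, $T\ge1$, $\theta\ge0$ and $\varepsilon>0$. There is $d_0$ such that the following holds for every $d\ge d_0$, with $\lambda=\theta/\sqrt d$, and every $\nu$ with*
$$\sqrt d\,\log^3d\le\nu\le\exp(d^{1/10}).$$
*With high probability, every stable tied embedding for the loss (1) has these properties.*

*(i) If $\theta>1$, then $|\sigma_c-\theta-1/\theta|\le\varepsilon$ for $c\le r$, and $|\sigma_c-2|\le\varepsilon$ for $c>r$. For some $r\times(q-1)$ matrix $O$ with orthonormal rows, the empirical law of $(s_i,b_i)$ is within bounded-Lipschitz distance $\varepsilon$ of the law of*
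$$\Big(s,\ \sqrt{\theta+1/\theta}\;O\big(\sqrt{1-\theta^{-2}}\,s+\theta^{-1}Z\big)\Big).$$
*Here $s$ is a uniform label vector and $Z$ is an independent standard Gaussian vector.*

*(ii) If $\theta\le1$, then $|\sigma_c-2|\le\varepsilon$ for all $c$, and $\|\sum_i\pi_is_ia_i^\top\|\le\varepsilon$.*

*Both statements remain true if an adversary adds or deletes up to $n/d^2$ edges before training.*

For two communities and $\theta>1$, the sign of the first principal coordinate thus labels a fraction of nodes correctly that tends to $\Pr(Z<\sqrt{\theta^2-1})$ as $d\to\infty$, up to exchanging the labels. The theorem also covers dimensions smaller than the number of communities, a case that [8] found to work numerically.

The linearized method behaves quite differently, because of a known localization effect [19]. At any fixed $d>1$, the giant component has many long pendant paths. They push the leading eigenvalues of $W$ to one, and the corresponding eigenvectors describe such small structures instead of the communities.

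### 2.5 Too few negative samples

**Theorem 3.** *Fix $q\ge2$, $C\ge3$, $\theta\ge0$ and $\varepsilon>0$, and let $T=1$. There are $\nu_0,c,d_0>0$ such that the following holds for $d\ge d_0$ and $\nu_0\le\nu\le c\sqrt d$. With high probability, every global minimizer of the tied loss (1) is nonzero and satisfies*
$$\sum_i\pi_i|u_i|\le\varepsilon\Big(\sum_i\pi_i|u_i|^2\Big)^{1/2}.$$

A set of nodes of $\pi$-mass at most $\varepsilon$ then carries a fraction at least $1-\sqrt\varepsilon$ of $\sum_i\pi_i|u_i|^2$. The first principal coordinate has correlation $O(\varepsilon)$ with the labels, however large the fixed $\theta$ is. So for $T=1$ and $C\ge3$, the lower bound on $\nu$ in Theorem 2 is sharp up to its logarithmic factor. Theorem 3 does not exclude that the short vectors retain information.

## 3 Discussion

Our results give a mechanism for the resilience observed in [8], and a positive answer, in this model, to the question of [11]. A quadratic objective rewards an eigenvector equally whether it lives on ten nodes or on all of them. The logistic loss saturates, so a set of nodes can lower it only in proportion to its share of the training pairs. With enough negative samples, long vectors are also expensive. The embedding then follows the spectrum of the network with its atypical nodes removed, although no node is ever removed.

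Several ingredients are borrowed. The weights in (2) make the quadratic part of the objective a rank-one modification of the Bethe Hessian [20]. That matrix is known to support recovery down to the threshold [21, 22], and our test vectors are variants of the non-backtracking vectors of [21]. What Theorem 1 adds is control of every local minimum of a trained nonlinear model.

Trimming by degree goes back to [23]. The constants in Theorem 2 are those of a spiked Wigner matrix [24], and the last step of its proof adapts the landscape analysis of principal component analysis [25]. The quartic approximation of word2vec appears in [11], where the entries are assumed to be small. The construction for Theorem 3 is related to low-rank sign representations of sparse graphs [26].

The results have limits. They concern the expected loss, not a finite sample of walks, and they do not analyze $K$-means. Theorem 1 needs weight decay and $T=1$. Theorem 2 needs tied vectors and is sharp only as $d\to\infty$. For large $q$, inefficient algorithms can beat the Kesten–Stigum threshold [27]. We leave open the unregularized loss with $T\ge2$ and a constant number of negatives.

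## 4 Methods

### 4.1 The loss and its derivatives

Define
$$\varphi(x)=\frac{\nu(e^x-1)}{\nu+e^x},\qquad F(x)=\int_0^x\varphi,\qquad h(x)=x\varphi(x).$$
The function $\varphi$ is increasing, with $\varphi(0)=0$ and $\varphi'(0)=p$. Hence $F,h\ge0$. We have
$$1+\varphi(x)=\frac{(\nu+1)e^x}{\nu+e^x},\qquad 1-\frac{\varphi(x)}\nu=\frac{\nu+1}{\nu+e^x},$$
and therefore
$$x\,(1+\varphi(x))\ge-1,\qquad x\,(1-\varphi(x)/\nu)\le2(1+\log\nu).\tag{3}$$

Let $\Pi_{ij}=\pi_i\pi_j$, and write $E_K[f]=\sum_{i,j}K_{ij}f_{ij}$ for a matrix $K$. Both $P$ and $\Pi$ are symmetric with marginals $\pi$. Differentiating (1) gives $\partial\mathcal L/\partial X_{ij}=p\,\Gamma_{ij}$, where
$$\Gamma_{ij}=\Pi_{ij}\big(1+\varphi(X_{ij})\big)-P_{ij}\big(1-\varphi(X_{ij})/\nu\big).$$
Thus
$$\frac{\mathcal L-\mathcal L(0)}p=-E_{P-\Pi}[X]+E_\Pi[F(X)]+\frac1\nu E_P[F(X)].\tag{4}$$
For functions on the nodes, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. In particular, $\|u\|^2=\sum_i\pi_i|u_i|^2$.

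### 4.2 Global and local structure of the network

We use Theorem 4 of Bordenave, Lelarge and Massoulié [6]. It states that, with high probability, the non-backtracking matrix has one eigenvalue $d+o_n(1)$ and, if $\theta>1$, another $q-1$ eigenvalues $\lambda d+o_n(1)$. All its other eigenvalues have modulus at most $\sqrt d+o_n(1)$.

Put $q_0=q$ if $\theta>1$ and $q_0=1$ otherwise. The Bethe Hessian is
$$N(t)=I-tA+t^2(D-I).$$
The following consequence is standard [21].

**Lemma 1.** *For fixed $0<t<d^{-1/2}$, with high probability $N(t)$ has at most $q_0$ negative eigenvalues and $N(-t)$ has none.*

*Proof.* By the Ihara–Bass formula, the zeros of $\det N$ in $(-1,1)$ are reciprocals of non-backtracking eigenvalues, with the same multiplicities. Since $N(0)=I$, each negative eigenvalue of $N(\pm t)$ has crossed zero between $0$ and $\pm t$. The order of a zero of $\det N$ is at least the nullity of $N$ there. ∎

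We also use the local law of large numbers (see [6, Section 9]). Consider a function of the labeled neighborhood of a node, of fixed radius, that is bounded by a polynomial in the size of that neighborhood. Its average over the nodes converges in probability to its expectation on a Poisson($d$) branching tree. On this tree, a child copies its parent's label with probability $\lambda$ and otherwise draws a uniform label. Independent marks may be added to the nodes.

Let $f$ be the constant $1$, a coordinate of $s$, or one of several independent fields of random signs. Put $\lambda_f=1,\lambda,0$ respectively. For $t=\pm d^{-1/2}$, define $\theta_f=td\lambda_f$ and
$$e_k(i)=t^k\sum_{j:\operatorname{dist}(i,j)=k}f_j,\qquad e_{-1}=0,\qquad\Delta_k=e_k-\theta_fe_{k-1}.$$
At the root of the tree, the $\Delta_k$ with $k\ge1$ are martingale differences for the filtration by depth. Given the shape of the tree, each label is uniform. So the compound Poisson variance formula gives
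$$\mathbb E\big[\Delta_k^f\Delta_{k'}^{f'}\big]=\mathbf 1\{k=k',\,f=f'\}.\tag{5}$$
With $\kappa_i=t^2(d_i-1)$, counting paths on the tree gives
$$tAe_k=e_{k+1}+\kappa e_{k-1}+t^2\mathbf 1\{k=1\}e_0.\tag{6}$$
For $k\ge2$, identity (5) also holds with an extra factor $\kappa$ inside the expectation. Indeed, $\kappa$ is determined by the first generation, and the root degree $d_o$ satisfies $\mathbb E[d_o(d_o-1)]=d^2$.

### 4.3 Proof of Theorem 1

In this subsection, constants may depend on $d,\lambda,q,C,\nu$. Let $\mathbf d$ be the vector of degrees, and set
$$M_\pm=\frac{D+(d-1)I}{\sqrt d}\mp\Big(A-\frac{\mathbf d\mathbf d^\top}{2m}\Big)=\sqrt d\,\Big(N(t)+t\,\frac{\mathbf d\mathbf d^\top}{2m}\Big),\qquad t=\pm d^{-1/2}.$$

**Lemma 2.** *There is a constant $K$ such that, for every $\eta>0$, with high probability all $x\in[-1,1]^n$ satisfy*
$$\frac1nx^\top M_\pm x\ge-K\,\mathbf 1\{\theta>1\}\Big|\frac1n\sum_is_ix_i\Big|^2-\eta.\tag{7}$$
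*If $\theta>1$, there is $c>0$ such that with high probability some $z\in[-1,1]^n$ has $z^\top M_+z\le-cn$.*

*Proof.* Write $N=N(t)$ and $\gamma_f=(\theta_f-1)(1-t^2)$. We have $\sum_{j\le k}\Delta_j=(1-\theta_f)\sum_{j<k}e_j+e_k$. Summing (6) therefore gives, on the tree and for $k\ge2$,
$$N\sum_{j\le k}\Delta_j=-\gamma_ff+\kappa\Delta_k-\Delta_{k+1}.$$
Average this identity over $L<k\le2L$. We obtain $w_f=\sum_jc_j\Delta_j$, where $c_j$ is the fraction of these $k$ with $k\ge j$, and
$$Nw_f=-\gamma_ff+\rho_f,\qquad\rho_f=\frac1L\sum_{L<k\le2L}(\kappa\Delta_k-\Delta_{k+1}).$$
By (5) and its weighted version,
$$\mathbb E\rho_f^2=O(1/L),\qquad\mathbb E[w_ff]=1,\qquad\mathbb E[w_f\rho_f]=\frac1L\sum_{L<k\le2L}(c_k-c_{k+1})=\frac1L .$$
The corresponding expectations for $f\ne f'$ vanish. So $\mathbb E[w_fNw_{f'}]\to-\gamma_f\mathbf 1\{f=f'\}$ as $L\to\infty$.

For $f=1$ we have $\theta_f=1/t$, and we replace $w_1$ by $w'=\mathbf 1+tw_1/(1-t)$. Since $N\mathbf 1=(1-t^2)\mathbf 1-t(1-t)\mathbf d$, we get $Nw'\to-t(1-t)\mathbf d$ in mean square. Letting $n\to\infty$ and then $L\to\infty$,
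$$\frac1nw'^\top Nw'\to\Big(1-t^2-\frac{1-t}t\Big)-2(1-t^2)-t(1+t)=-\Big(t+\frac1t\Big).$$
The cross terms between $w'$ and the $w_f$ for label coordinates tend to zero.

Let $Y$ have the column $w'$. If $t>0$ and $\theta>1$, add the $q-1$ columns $w_f$ for the label coordinates. We claim that, up to an error that is arbitrarily small relative to $n$,
$$x^\top Nx\ge x^\top NY(Y^\top NY)^{-1}Y^\top Nx.\tag{8}$$
Fix a large $L$ and the matrix $Y$. Replace $t$ in $N$ by a fixed value slightly closer to zero, so that Lemma 1 applies. This changes both sides by an arbitrarily small multiple of $n$.

- If $t<0$, then $N\succeq0$ and (8) is the Cauchy–Schwarz inequality.
- If $t>0$, the $q_0\times q_0$ matrix $Y^\top NY$ is negative definite. By Lemma 1, $N$ is then nonnegative on the $N$-orthogonal complement of the columns of $Y$. This gives (8).

Inserting the limits above into (8), we find
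$$\frac1nx^\top Nx\ge-\frac{t^3(1-t)^2}{1+t^2}\Big(\frac{\mathbf d^\top x}n\Big)^2-O(1)\,\mathbf 1\{\theta>1\}\Big|\frac1n\sum_is_ix_i\Big|^2-\eta .$$
For both signs of $t$ we have $t^3(1-t)^2/(1+t^2)\le t^3$, while $tn/2m\to t^3$. So the rank-one term of $M_\pm$ absorbs the first term. This proves (7), after renaming $\eta$.

For the last claim, take $t>0$ and a label coordinate $f$. Then $\mathbf d^\top w_f/n\to0$, and $w_f^\top Nw_f/n$ has a negative limit for large fixed $L$. By dominated convergence on the tree, the quadratic form of $M_+$ stays negative when $w_f$ is clipped at a large constant. Rescaling gives $z$. ∎

*Proof of Theorem 1.* Modifying $\eta n$ edges changes the quadratic forms in Lemma 2 by $O(\eta n)$. So the lemma holds for the modified network as well, with error $O(\eta)$.

In both the tied and the untied case, stability gives
$$\Big|\sum_j\Gamma_{ij}v_j+\omega_iu_i\Big|\le\frac{2\pi_i}{n(1+|u_i|)},\tag{9}$$
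and the analogous bound with the roles of $u$ and $v$ exchanged. Note that $d^{-1/2}\le\omega_i/\pi_i\le d^{1/2}$.

Take the inner product of (9) with $u_i$ and use (3). This gives $\omega_i|u_i|^2=O(\pi_i)$. Hence all $u_i$, and likewise all $v_i$, are bounded by a constant.

Take instead outer products and sum over the nodes. This shows that $\sum_i\omega_iu_iu_i^\top$ and $\sum_i\omega_iv_iv_i^\top$ both equal $-\sum_{i,j}\Gamma_{ij}v_ju_i^\top+O(1/n)$. Put $\alpha=\|u\|^2+\|v\|^2$. Since $h(x)\ge c_1x^2$ on bounded sets,
$$E_\Pi[h(X)]\ge c_1\operatorname{tr}\Big(\sum_i\pi_iu_iu_i^\top\sum_j\pi_jv_jv_j^\top\Big)\ge c_2\alpha^2-O(1/n).$$
With $x_\pm=(u\pm v)/2$, the trace of the same identity reads
$$\frac1{2m}\operatorname{tr}\big(x_+^\top M_+x_++x_-^\top M_-x_-\big)=-E_{\Pi+P/\nu}[h(X)]+O(1/n).$$
The proof of (7) for $M_-$ produced no label term. Applying (7) to each column therefore yields
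$$c_2\alpha^2\le O(1)\,\mathbf 1\{\theta>1\}\Big\|\frac1n\sum_is_i(u_i+v_i)^\top\Big\|^2+O(\eta).\tag{10}$$
This proves (ii).

For (i), take $z$ from Lemma 2. Setting it to zero on isolated nodes only lowers $z^\top M_+z$. Perturb both $u_i$ and $v_i$ in the direction $z_i\xi$, for a unit vector $\xi$. By (4), the second derivative of (2) is
$$\frac pm\,z^\top M_+z+O(\alpha).$$
Stability forces $\alpha\ge c_3>0$, with $c_3$ independent of small $\eta$. Choosing $\eta$ small in (10) completes the proof. ∎

### 4.4 The trimmed random walk

From now on $q,C,T,\theta$ are fixed. Constants in $O(\cdot)$ depend only on them, and $o(1)$ tends to zero as $d\to\infty$. Each estimate holds with high probability for every large fixed $d$, uniformly in $\nu$, in the modified edges and in the embedding.

Call a node *good* if $|d_i-d|\le d^{2/3}$ and it meets no modified edge. By Poisson tail bounds, the other nodes account for a fraction $O(d^{-2})$ of the nodes and of the total degree, both before and after the modification.

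Let $\widetilde W$ be $W$ with the rows and columns of these other nodes set to zero. Let $J$ be the projection onto constants in $L^2(\pi)$, and put
$$H=\sqrt d\,(I-J)\widetilde W(I-J),\qquad Q_{ij}=\frac1T\sum_{\tau=1}^T\pi_i(\widetilde W^\tau)_{ij}.$$
Then $0\le Q\le P$, and $P-Q$ has total mass $O(d^{-2})$. The operator $\widetilde W$ is self-adjoint and $\|\widetilde W\mathbf 1-\mathbf 1\|=O(1/d)$. So in operator norm,
$$\widetilde W=J+H/\sqrt d+O(1/d).\tag{11}$$
Call $z$ *tame* if $\max_i|z_i|=O(\log\log d)$. For $\theta>1$, write $\Lambda=\theta+1/\theta$.

**Lemma 3.** *We have $\|H\|=O(1)$, and the following hold.*

*(a) There are tame $z_0,\dots,z_C$, orthonormal up to $o(1)$, with $\|Hz_c-2z_c\|=o(1)$.*

*(b) If $\theta>1$, there are tame $y_1,\dots,y_{q-1}$, orthonormal up to $o(1)$, with $\|Hy_c-\Lambda y_c\|=o(1)$. For all $x$,*
$$\langle x,Hx\rangle\le(2+o(1))\|x\|^2+(\Lambda-2)\sum_c\langle y_c,x\rangle^2.$$
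*The empirical law of $(s_i,y(i))$ tends to that of $(s,\sqrt{1-\theta^{-2}}\,s+\theta^{-1}Z)$.*

*(c) If $\theta\le1$, then $H\preceq(2+o(1))I$. Moreover, $\|x\|=O(1)$ and $\|Hx-2x\|=o(1)$ imply $\langle s,x\rangle=o(1)$.*

*Proof.* *Counting eigenvalues.* Apply Lemma 1 with $t=(1-1/d)/\sqrt d$ to vectors supported on good nodes. On these nodes, $1/t+t(d_i-1)=(2+o(1))d_i/\sqrt d$. So $\sqrt d\,\widetilde W$ has at most $q_0$ eigenvalues above $2+o(1)$ and none below $-2-o(1)$. By (11), $H$ has at most $q_0-1$ eigenvalues above $2+o(1)$ and none below $-2-o(1)$.

*Moments.* Take $t=d^{-1/2}$, and let $f$ range over the label coordinates and the sign fields. Given the root's label, $e_k$ is a compound Poisson sum with mean $\theta_f^kf$. Its cumulants of order $j$ are $d^{1-j/2}$ times the moments of order $j$ of a child's $e_{k-1}$.

By induction on $k$, all moments of $e_k$ are bounded uniformly in $d$, and the cumulants of order $j\ge3$ tend to zero. A child's label becomes uniform as $d\to\infty$. So for the label coordinates, (5) shows that the vector $e_k$ converges conditionally to a Gaussian with mean $\theta^ks$ and covariance $\sum_{j<k}\theta^{2j}I$.

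*A recurrence.* Compute $e_k$ in the unmodified network, and let $\tilde e_k$ be its restriction to good nodes. By Hölder's inequality with eighth moments, $e_k-\tilde e_k$ has degree-weighted $L^2$ norm $o(d^{-1/2})$. The walk operator of the unmodified network is a contraction in this norm. On good nodes, $d/d_i$ and $\kappa_i$ are $1+o(1)$. Also $J\tilde e_k=o(1)$, because $\mathbb Ee_k=0$. Hence (6) and (11) give, for fixed $k$,
$$\|H\tilde e_k-\tilde e_{k+1}-\tilde e_{k-1}\|=o(1).\tag{12}$$
The inner products of the $\tilde e_k$ are given by (5), up to $o(1)$.

*Approximate eigenvectors.* For a sign field, $z=L^{-1/2}\sum_{k<L}\tilde e_k$ has norm $1+o(1)$, and $\|Hz-2z\|\le3/\sqrt L+o(1)$. We use $C+1$ independent fields.

For a label coordinate and $\theta>1$, put $y=\sqrt{1-\theta^{-2}}\,\theta^{-L}\tilde e_L$. Since
$$e_{L+1}+e_{L-1}-\Lambda e_L=\Delta_{L+1}-\Delta_L/\theta,$$
we have $\|Hy-\Lambda y\|\le2\theta^{-L}+o(1)$.

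Let $L\to\infty$ sufficiently slowly with $d$. The $q-1$ vectors $y$ then become orthonormal and have the stated limit law. By the eigenvalue count, they approximate the whole eigenspace of $H$ above $2+o(1)$. This gives the inequality in (b) and the bound $\|H\|=O(1)$.

Clipping the vectors at $\log\log d$ changes them by $o(1)$ in norm, by the moment bounds. This makes them tame and preserves all the claims.

*Part (c).* Put $x_k=\langle\tilde e_k,x\rangle$ for a label coordinate. By (12), $x_{k+1}+x_{k-1}=2x_k+o(1)$ with $x_{-1}=0$. So $x_L=(L+1)x_0+o(1)$ for fixed $L$. As $\theta\le1$, we have $\|\tilde e_L\|^2\le L+1+o(1)$. Thus $|x_0|\le O(L^{-1/2})+o(1)$ for every $L$. ∎

By (11) and Lemma 3, all functions $x,x'$ satisfy
$$E_{Q-\Pi}[x_ix'_j]=\delta\langle x,Hx'\rangle+O(1/d)\,\|x\|\,\|x'\|.\tag{13}$$

### 4.5 Stable embeddings see only the trimmed walk

The next lemma is the core of Theorem 2. It assumes nothing about the size of the vectors. We write $\langle z,a\rangle=\sum_i\pi_iz_ia_i\in\mathbb R^C$, and we sum $\langle a,Ha\rangle$ over the coordinates.

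**Lemma 4.** *Under the assumptions of Theorem 2, every stable tied embedding has $\|a\|=O(1)$. For every tame $z$ and every unit vector $\xi\in\mathbb R^C$,*
$$\operatorname{tr}S^2\le\langle a,Ha\rangle+o(1),\tag{A}$$
$$\langle z,Ha\rangle=S\langle z,a\rangle+o(1),\tag{B}$$
$$\langle z,Hz\rangle\le\|z\|^2\,\xi^\top S\xi+2|\langle z,a\rangle|^2+o(1).\tag{C}$$

*Proof.* Put $\beta=\log\nu$ and $\Sigma=\delta S$. The assumption on $\nu$ gives
$$\beta\le d^{1/10},\qquad\beta^2/\nu=O(\delta/\log d).$$
We use the elementary bounds
$$|\varphi|\le\nu,\qquad\varphi'\le1+\varphi,\qquad|\varphi(x)-px|=O(h(x)),\qquad\varphi(x)\ge e^x/4\ \text{ for }1\le x\le\beta.$$
The third follows from Taylor's formula when $|x|\le1$, and from $|\varphi|\ge1/2$ otherwise.

*Step 1: long vectors.* Stability gives $|\sum_j\Gamma_{ij}X_{ij}|\le\pi_i/n$. By (3), every node $i$ therefore satisfies
$$\sum_j\pi_j(X_{ij})_+\big(1+\varphi(X_{ij})\big)=O(\beta),\qquad\text{and hence}\qquad\sum_j\pi_j|\varphi(X_{ij})|=O(\beta).\tag{14}$$
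Partition $\mathbb R^C$ into $O(1)$ cones such that $x\cdot x'\ge|x||x'|/2$ within each cone. Let $\mathcal B=\{j:|u_j|^2\ge2\beta\}$.

In each cone, apply (14) to the node $i\in\mathcal B$ with the longest vector. Every $j\in\mathcal B$ in that cone has $X_{ij}\ge|u_j|^2/2\ge\beta$, so $\varphi(X_{ij})\ge\nu/4$. Thus
$$\sum_{j\in\mathcal B}\pi_j|u_j|^2=O(\beta/\nu)=o(\delta).\tag{15}$$

*Step 2: an energy inequality.* Let $\mathcal E=E_{\Pi+Q/\nu}[h(X)]$. Summing over the rows gives
$$E_\Pi[X+h(X)]=E_P[X-h(X)/\nu]+O(1/n).$$
By (3), the part $P-Q$ contributes at most $O(\beta/d^2)=o(\delta^2)$ to the right side, whatever the embedding is. This is where saturation removes the atypical nodes. By (13),
$$\mathcal E\le\delta\langle u,Hu\rangle+O(\|u\|^2/d)+o(\delta^2).\tag{16}$$

*Step 3: the energy controls $\Sigma$.* Let $1\le x\le\beta$. Two vectors in one cone with squared lengths at least $2x$ have $h(X_{ij})\ge e^x|u_i||u_j|/8$. Therefore
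$$\sum_{j:\,|u_j|^2\ge2x}\pi_j|u_j|=O\big(e^{-x/2}\sqrt{\mathcal E}\big).\tag{17}$$
Let $\mathcal S=\{j:|u_j|^2<\tfrac25\log d\}$. By (15), and (17) with $e^x=d^{1/5}$,
$$\sum_{j\notin\mathcal S}\pi_j|u_j|^2=O\big(\sqrt\beta\,d^{-1/10}\sqrt{\mathcal E}\big)+o(\delta)=o\big(\sqrt{\mathcal E}+\delta\big).$$
On $\mathcal S\times\mathcal S$ we have $e^X\le d^{2/5}=o(\nu)$, so $h(X)\ge(1-o(1))X(e^X-1)$. Every power of $X$ has a nonnegative sum there:
$$\sum_{i,j\in\mathcal S}\pi_i\pi_jX_{ij}^k=\Big|\sum_{i\in\mathcal S}\pi_iu_i^{\otimes k}\Big|^2\ge0 .$$
Expand $X(e^X-1)$ and keep only the term $k=2$. Together with the bound outside $\mathcal S$, this gives
$$\|\Sigma\|_F\le(1+o(1))\sqrt{\mathcal E}+o(\delta).$$
Combine this with (16) and $\|u\|^2\le\sqrt C\,\|\Sigma\|_F$. We obtain $\mathcal E=O(\delta^2)$, then $\|u\|^2=O(\delta)$, and then (A).

*Step 4: remainders.* Write $\varphi$ for $\varphi(X_{ij})$. We claim that
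$$E_\Pi|\varphi-pX|+\nu^{-1}E_P|\varphi|=O(\delta^2),\tag{18}$$
$$E_\Pi\big[|\varphi-pX|\,|u_j|\big]+\nu^{-1}E_P\big[|\varphi|\,|u_j|\big]=O\big(\delta^{3/2}/\sqrt{\log d}\big),\tag{19}$$
$$E_\Pi\big[|\varphi|\,|u_j|^2\big]+\nu^{-1}E_P\big[(1+|\varphi|)\,|u_j|^2\big]=O(\delta/\log d).\tag{20}$$
The left side of (18) is $O(\mathcal E+\|u\|^2/\nu+d^{-2})$. Here we use $|\varphi|\le|X|+O(h(X))$ under $Q$, and $|\varphi|\le\nu$ under $P-Q$.

In (19), the terms with $j\notin\mathcal B$ contribute $O(\sqrt\beta\,\delta^2)$, by (18). By (14), (15), and (17) with $x=\beta$, the terms with $j\in\mathcal B$ contribute at most
$$O(\beta)\sum_{j\in\mathcal B}\pi_j|u_j|+\|u\|\sum_{j\in\mathcal B}\pi_j|u_j|^2=O\Big(\frac{\beta\delta}{\sqrt\nu}+\frac{\beta\sqrt\delta}\nu\Big).$$

In (20), the terms with $j\notin\mathcal B$ contribute $O(\sqrt\beta\,\|u\|^3+\beta\delta^2+\delta/\nu)$, by (18). The terms with $j\in\mathcal B$ contribute $O(\beta^2/\nu)$, by (14) and (15). The bounds on $\beta$ and $\nu$ now give (19) and (20).

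*Step 5: the first-order condition.* For tame $z$, stability gives $\sum_{i,j}\Gamma_{ij}z_iu_j=o(\delta^{3/2})$. This sum equals
$$-E_{P-\Pi}[z_iu_j]+E_{\Pi+P/\nu}[\varphi\,z_iu_j].$$
The first term is $-\delta\langle z,Hu\rangle+o(\delta^{3/2})$, by (13) and the Cauchy–Schwarz inequality for $P-Q$. The second is $p\,\Sigma\langle z,u\rangle+o(\delta^{3/2})$, by (19). Dividing by $\delta^{3/2}$ and using $p=1-O(1/\nu)$ gives (B).

*Step 6: the second-order condition.* Put $w_i=\xi\cdot u_i$. The second derivative of $\mathcal L/p$ in the direction $(z_i\xi)_i$ is
$$2\sum_{i,j}\Gamma_{ij}z_iz_j+E_{\Pi+P/\nu}\big[\varphi'(X)\,(z_iw_j+z_jw_i)^2\big].$$
By (13) and (18), the first term is $-2\delta\langle z,Hz\rangle+2|\langle z,u\rangle|^2+o(\delta)$. By $\varphi'\le1+|\varphi|$ and (20), the second is at most
$$2\|z\|^2\,\xi^\top\Sigma\xi+2\langle z,w\rangle^2+o(\delta).$$
Stability makes their sum at least $-o(\delta)$, which gives (C). ∎

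### 4.6 Proof of Theorem 2

Take any sequence $d\to\infty$, with networks that satisfy the estimates above and stable embeddings of them. It suffices to prove that the errors in the theorem tend to zero along a subsequence. We may therefore assume that $S$ and its eigenvectors converge.

The span of $z_0,\dots,z_C$ contains a tame unit vector $z$ with $\langle z,a\rangle=0$. For this vector, (C) gives $S\succeq2I$ in the limit.

*The case $\theta\le1$.* By (A) and Lemma 3(c), the limit satisfies $\operatorname{tr}S^2\le2\operatorname{tr}S$. Hence $S=2I$, and (A) gives $\langle a,(2I-H)a\rangle=o(1)$. The operator $2I-H$ is bounded, and it is nonnegative up to $o(1)$. So $\|Ha-2a\|=o(1)$, and Lemma 3(c) proves (ii).

*The case $\theta>1$.* Let $B$ be the $C\times(q-1)$ matrix with columns $\langle y_c,a\rangle$. We may assume that it converges too. In the limit, (B), Bessel's inequality, and (A) with Lemma 3(b) give
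$$SB=\Lambda B,\qquad BB^\top\preceq S,\qquad\sum_c\sigma_c(\sigma_c-2)\le(\Lambda-2)\|B\|_F^2 .$$
Let $k$ be the rank of $B$. The matrix $S$ acts as $\Lambda$ on the range of $B$, so $\|B\|_F^2\le k\Lambda$. Since $S\succeq2I$, the left side of the third relation is at least $k\Lambda(\Lambda-2)$.

Equality therefore holds throughout. The other $C-k$ eigenvalues of $S$ equal $2$, and $BB^\top$ is $\Lambda$ times the projection onto the range of $B$.

Suppose that $k<r$. Then there are unit vectors $\zeta$ with $B\zeta=0$ and $\xi$ with $S\xi=2\xi$. Applying (C) to $z=\sum_c\zeta_cy_c$ gives $\Lambda\le2$, which is false. So $k=r$.

Let $V$ contain the top $r$ eigenvectors of $S$, and put $O=V^\top B/\sqrt\Lambda$ in the limit. Its rows are orthonormal, and
$$\|b-\sqrt\Lambda\,Oy\|^2\to r\Lambda-2r\Lambda+r\Lambda=0 .$$
On good nodes $n\pi_i=1+o(1)$. Hence $b$ inherits the limit law of $\sqrt\Lambda\,Oy$ from Lemma 3(b). ∎

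### 4.7 Proof of Theorem 3

We first construct an embedding of low loss that ignores the communities. Let $M$ be a large integer, put $K=M^2\log M$, and assume that $M\le\nu\le\sqrt d/K^2$. Constants below do not depend on $M$.

Mark each node independently with probability $1/d$. Give each marked node an angle $\psi_i$, drawn uniformly from $M$ equally spaced values. A *follower* is an unmarked node with exactly one marked neighbor, and it inherits that neighbor's angle. For large $d$, with high probability:

- there are at least $n/3$ followers;
- the marked nodes of each angle have $\pi$-mass at most $2/(dM)$;
- pairs of marked nodes have $P$-mass and $\Pi$-mass $O(d^{-2})$.

Using three coordinates, set
$$u_j=d^{-1/4}(\cos\psi_j,\ \sin\psi_j,\ 1)\quad\text{for followers},$$
$$u_i=d^{1/4}(K\cos\psi_i,\ K\sin\psi_i,\ \log M-K)\quad\text{for marked nodes},$$
and $u_j=0$ otherwise. For a marked node and a follower,
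$$X_{ij}=\log M-K\big(1-\cos(\psi_i-\psi_j)\big).$$
This equals $\log M$ if the angles agree, and it is negative otherwise. We compare the loss with $\mathcal L(0)$.

- Pairs without a marked node have $|X|\le2\delta$. Apply (4) and (13) to the embedding with the marked vectors set to zero. These pairs change the loss by $O(1/d)$.
- Pairs of marked nodes have $|X|\le2K^2\sqrt d$. They change the loss by $O(\nu K^2d^{-3/2})=O(1/d)$.
- The negative term of a pair formed by a marked node and a follower increases only if the angles agree, and then by at most $M$. The total increase is $O(1/d)$.
- Edges between marked nodes and followers have $P$-mass at least $1/(2d)$. On each of them, the positive term changes by $\log\frac{1+\nu/M}{1+\nu}\le\log(2/M)$.

All other pairs have $X=0$. Hence a global minimizer $u$ satisfies
$$\mathcal L(0)-\mathcal L(u)\ge\big(\tfrac12\log M-O(1)\big)/d .$$

On the other hand, the positive terms under $P-Q$ can decrease by at most $O(d^{-2})\log(1+\nu)$ in total. So (4) and (13) give
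$$\mathcal L(0)-\mathcal L(u)\le O(\delta)\|u\|^2-pE_\Pi[F(X)]+O(1/d).$$
For large $M$, the two bounds imply
$$\delta^2\log M+E_\Pi[F(X)]=O(\delta\|u\|^2).\tag{21}$$
In particular, $u\ne0$.

Put $x=\sum_i\pi_i|u_i|$. The cones from Step 1 of Lemma 4 give $E_\Pi[X_+]\ge c_1x^2$. The map $y\mapsto F(y_+)$ is convex and at most $F(y)$. For $y\ge0$ we have $\varphi(y)\ge\tanh(y/2)$, so $F(y)\ge c_2\min(y,y^2)$. By Jensen's inequality and (21), $\min(x^2,x^4)=O(\delta\|u\|^2)$. Therefore
$$\frac{x^2}{\|u\|^2}=O\Big(\delta+\frac{\sqrt\delta}{\|u\|}\Big)=O\Big(\delta+\frac1{\sqrt{\log M}}\Big).$$
Choose $M$ and then $d_0$ large, and take $\nu_0=M$ and $c=K^{-2}$. ∎
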